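\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gdc}{\mathrm{gap}_{\textsc{dc}}}
\newcommand{\gfw}{\mathrm{gap}_{\textsc{fw}}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\title{What Is a DC Decomposition Worth?\\ Tight Oracle Complexity for Structured Nonconvex Optimization}
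\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference-of-convex (DC) objective $\phi=f-g$ can be given to a first-order method as the pair $(f,g)$ or as the single function $\phi$. We determine how much the pair is worth when both components are smooth and the domain is convex and compact. With the pair, reducing the DC gap of Maskan, Hou, Sra and Yurtsever to $\epsilon$ takes $\Theta(\epsilon^{-3/2})$ queries. With $\phi$ alone it takes $\Theta(\epsilon^{-2})$ queries, and the classical Frank-Wolfe algorithm is optimal. For the weaker notion of $\epsilon$-criticality, the complexity with the pair is again $\Theta(\epsilon^{-3/2})$, while with $\phi$ alone it is $\epsilon^{-7/4}$ up to logarithmic factors. We attain the last rate by a new method that never sees a decomposition, yet returns a point that is $\epsilon$-critical for all decompositions of a given smoothness at once. The lower bounds hold for arbitrary randomized methods, even when projections are free.
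\end{abstract}

\section{Introduction}

Consider the constrained difference-of-convex (DC) program
\begin{equation}\label{eq:problem}
\min_{x\in\cD}\quad \phi(x):=f(x)-g(x),
\end{equation}
where $f,g:\R^d\to\R$ are convex and $L$-smooth, and $\cD$ is a compact convex set of diameter at most $D$.

\citet{maskan2025} measure progress on \eqref{eq:problem} by the \emph{DC gap}, the amount by which a point fails to minimize its own convex surrogate over $\cD$. Their algorithm, \textsc{Dc-Fw}, calls $\nabla f$ and $\nabla g$ separately. They contrast it with the Frank-Wolfe (FW) methods of \citet{khamaru2019} and \citet{millan2023}, which use only the difference $\nabla f-\nabla g$ and so leave the DC structure unexploited. Nevertheless, on general domains the guarantees for all three methods involve $\cO(\epsilon^{-2})$ gradients of $f$. This suggests a basic question:
\begin{center}
\emph{Does access to the two components reduce the number of queries, and by how much?}
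\end{center}

We compare a \emph{split} oracle, which returns values and gradients of $f$ and $g$, with a \emph{merged} oracle, which returns those of $\phi$. For the gradient norm or the FW gap the two have the same worst-case complexity up to constants, because every smooth function has a decomposition with a known quadratic component. The DC gap is different. A small gap certifies near-optimality along every direction in which $f$ is flat, and a merged method is not told which directions these are. The same applies to $\epsilon$-criticality, the relaxation of stationarity defined by $\epsilon$-subdifferentials. We answer the question for both criteria.

\subsection{Summary of Contributions}

Table~\ref{tab:main} collects the answers in terms of $\kappa:=LD^2/\epsilon$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Split oracle & Merged oracle\\
\midrule
DC gap at most $\epsilon$ & $\Theta(\kappa^{3/2})$ & $\Theta(\kappa^{2})$\\
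$\epsilon$-criticality & $\Theta(\kappa^{3/2})$ & $\Omega(\kappa^{7/4})$ and $\cO(\kappa^{7/4}\log^2\kappa)$\\
\bottomrule
\end{tabular}
\caption{Dimension-free query complexity of problem \eqref{eq:problem}.}
\label{tab:main}
\end{table}

The upper bounds $\cO(\kappa^{3/2})$ and $\cO(\kappa^2)$ follow from known methods. Our contributions are the remaining bounds.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We give a deterministic merged method that finds an $\epsilon$-critical point with $\cO(\kappa^{7/4}\log^2\kappa)$ queries. Its output is $\epsilon$-critical for every decomposition of $\phi$ into convex $L$-smooth functions. No higher-order smoothness is assumed.
\item We prove that split methods need $\Omega(\kappa^{3/2})$ queries, even when $g$ is a known quadratic. Hence the DC Algorithm with an accelerated inner solver is optimal. Sharing information between its subproblems cannot improve the worst case.
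\item We prove that merged methods need $\Omega(\kappa^2)$ queries for the DC gap and $\Omega(\kappa^{7/4})$ queries for criticality. Both bounds use a lifting that hides an unfavorable decomposition behind any smooth function.
\end{enumerate}
Knowing the decomposition therefore saves a factor of $\kappa^{1/2}$ for the DC gap and, up to logarithms, a factor of $\kappa^{1/4}$ for criticality.

\section{Related Work}

\subsection{DC Algorithm and Frank-Wolfe}

The DC Algorithm (DCA) of \citet{tao1986} repeatedly linearizes $g$ and minimizes the resulting convex function. Its $\cO(1/t)$ rate was established by \citet{khamaru2019}, \citet{abbas2021} and \citet{yurtsever2022}. \citet{abbas2021} and \citet{gratton2026} give examples on which the rate is attained. These examples count the iterations of one algorithm and do not account for the cost of its subproblems.

\citet{maskan2025} solve the subproblems by FW. They note that the DC gap depends on the decomposition, and they reduce the gradient count to $\cO(1/\epsilon)$ for the choice $f=\frac L2\norm{\cdot}^2$. That choice gives the smallest gap, hence the weakest guarantee, among all $L$-smooth $f$. In our setting the decomposition is part of the instance. \citet{pokutta2025} reports large practical gains from warm starting the subproblems. Theorem~\ref{thm:split} shows that such gains do not extend to the worst-case number of gradients.

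\subsection{Averaged Gradients}

Our method computes a convex combination of nearby gradients with small norm, as do methods for Goldstein stationarity \citep{zhang2020,davis2022}. Its minimum-norm update goes back to \citet{wolfe1975}, and bisection has been used in this context by \citet{kong2022} and \citet{jordan2023}. Obtaining acceleration from gradient steps combined with orthogonalizing searches is an idea of \citet{nemirovski1983} for convex problems. \citet{cutkosky2023} obtain accelerated Goldstein rates through online learning, and \citet{buzaglo2026} treat constrained nonsmooth problems. The measure $W$ in Section~\ref{sec:merged} is a constrained analogue of the one introduced by \citet{zhang2024}.

\subsection{Lower Bounds}

We use zero-chains and random rotations \citep{woodworth2016,carmon2020}, a smoothed maximum of affine functions \citep{guzman2015}, and gates similar to those of \citet{arjevani2023}. Inserting hard blocks between the links of a nonconvex chain is also an established idea. The closest uses we know are in minimax optimization \citep{li2021,zhang2021}, weakly convex optimization \citep{lipan2026} and Goldstein stationarity \citep{kornowski2026}.

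The additional difficulty here is that each block needs the full diameter of the domain, so the solutions of different blocks cannot all be kept in the iterate. Our construction releases a block once it has been solved. It preserves convexity in the block variables, and it can be applied to its own output. The lifting in Section~\ref{sec:merged} uses the extension formula from smooth convex interpolation \citep{taylor2017}.

\section{Split and Merged Oracles for DC Functions}

An instance consists of $(f,g,\cD)$ as in \eqref{eq:problem} and a starting point $x_0\in\cD$. A method knows $L$, $D$, $\cD$ and $x_0$. It may be randomized and may perform any computation on $\cD$. Its queries and its output lie in $\cD$, and we count only the queries. At a point $x$, the split oracle returns $(f(x),\nabla f(x),g(x),\nabla g(x))$ and the merged oracle returns $(\phi(x),\nabla\phi(x))$. Note that $\phi$ is $L$-smooth.

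Throughout, $\kappa=LD^2/\epsilon\ge2$, and $\Delta\ge\epsilon$ is an upper bound on $\phi(x_0)-\min_\cD\phi$. We write $B_R$ for the closed Euclidean ball of radius $R$ about the origin.

\begin{definition}
For $x\in\cD$ and $u\in\R^d$, let
\[
\err_f(x,u)=\max_{y\in\cD}\{f(x)-f(y)-\ip{u}{x-y}\},\qquad
\err_g(x,u)=\sup_{y\in\R^d}\{g(x)-g(y)-\ip{u}{x-y}\}.
\]
The DC gap and the criticality measure are
\[
\gdc(x)=\err_f(x,\nabla g(x)),\qquad \crit(x)=\inf_{u}\,\{\err_f(x,u)+\err_g(x,u)\}.
\]
We call $x$ $\epsilon$-critical if $\crit(x)\le\epsilon$.
\end{definition}

The first measure is Definition~1 of \citet{maskan2025}. The second expresses the usual requirement that approximate subdifferentials of $f+\iota_\cD$ and of $g$ intersect at $x$, where $\iota_\cD$ is the indicator function; see, for example, \citet{elhalabi2023}. We also use the FW gap $\gfw(x)=\max_{y\in\cD}\ip{\nabla\phi(x)}{x-y}$.

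\begin{lemma}\label{lem:basic}
We have $0\le\crit\le\gdc\le\gfw$ on $\cD$, and the three measures have the same zeros. Moreover, one merged query yields a starting point for which $\Delta=LD^2$ is a valid bound.
\end{lemma}

The next result records what existing methods achieve. Part (i) runs inexact DCA with conditional gradient sliding \citep{lan2016} as the inner solver. Part (ii) is the guarantee of \citet{lacoste2016} for FW.

\begin{proposition}\label{prop:base}
A point with $\gdc\le\epsilon$ can be found deterministically with (i) $\cO(\frac\Delta\epsilon\kappa^{1/2})$ split queries, or (ii) $\cO(\frac\Delta\epsilon\kappa)$ merged queries.
\end{proposition}

\section{A Decomposition-Oblivious Method}

A merged method cannot evaluate $\crit$. It can, however, evaluate the following upper bound, which involves only $\phi$.

\begin{lemma}\label{lem:certificate}
Let $X$ be a random point of $\cD$ with mean $\bar x$. For every decomposition of $\phi$ into convex $L$-smooth functions,
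\[
\crit(\bar x)\le\max_{y\in\cD}\E\ip{\nabla\phi(X)}{X-y}+\frac{3L}{2}\,\E\norm{X-\bar x}^2 .
\]
\end{lemma}

We therefore look for a cluster of points of radius about $\rho$ on which gradients, corrected by normal vectors, average to norm at most $\delta$. The parameters are
\begin{equation}\label{eq:params}
\epsilon'=\frac{\epsilon}{10},\qquad \rho=\sqrt{\frac{\epsilon'}L},\qquad \delta=\frac{\epsilon'}D,\qquad \tau=\frac{\delta^2}{128L}.
\end{equation}
To handle the constraint, we work with an approximate Moreau envelope $\Phi$.

\begin{lemma}\label{lem:routines}
There is a deterministic map $v\mapsto x(v)$ from $\R^d$ to $\cD$, computable with $\cO(\log\kappa)$ merged queries, such that $q(v):=2L(v-x(v))$ and $\Phi(v):=\phi(x(v))+L\norm{x(v)-v}^2$ satisfy $\Phi(x_0)\le\phi(x_0)+\tau$ and
\begin{align}
\ip{\nabla\phi(x(v))-q(v)}{x(v)-y}&\le\tau &&\forall y\in\cD,\label{eq:vi}\\
\Phi(v')&\le\Phi(v)+\ip{q(v)}{v'-v}+L\norm{v'-v}^2+\tau&&\forall v'\in\R^d.\label{eq:upper}
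\end{align}
Given $v$ and a unit vector $e$, a routine \textsc{Search}$(v,e)$ uses $\cO(\log^2\kappa)$ merged queries and returns $s\in[0,\rho]$ such that
\begin{equation}\label{eq:search}
\Phi(v-se)\le\Phi(v)-\frac{\delta s}4,\qquad\text{and either }s=\rho\text{ or }\ip{q(v-se)}{e}\le\frac\delta2 .
\end{equation}
\end{lemma}

\begin{algorithm}[t]
\caption{Decomposition-oblivious method}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\cD$ and the parameters \eqref{eq:params}. Set $v=x_0$.
\FOR{epoch $=1,2,\ldots$}
\STATE $w_1=v$, \ $S=0$, \ $G_0=0$, \ $\bar x_0=0$
\FOR{$k=1,2,\ldots$}
\STATE $v=x(w_k)$, \ $q_k=q(w_k)$, \ $S=S+\norm{q_k}^2/(4L)$
\STATE \textbf{if} $S\ge\rho\delta/4$ \textbf{then} start the next epoch
\STATE $\theta=1$ if $k=1$, and otherwise $\theta\in\argmin_{\theta\in[0,1]}\norm{(1-\theta)G_{k-1}+\theta q_k}$
\STATE $G_k=(1-\theta)G_{k-1}+\theta q_k$, \ $\bar x_k=(1-\theta)\bar x_{k-1}+\theta v$
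\STATE \textbf{if} $\norm{G_k}\le\delta$ \textbf{then return} $\bar x_k$
\STATE $e=G_k/\norm{G_k}$, \ $s_k=\textsc{Search}(v,e)$, \ $w_{k+1}=v-s_ke$, \ $S=S+\delta s_k/4$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} alternates a gradient step on $\Phi$ with a search along the current average $G_k$. The counter $S$ records the guaranteed decrease of $\Phi$. While $S$ is small, the iterates stay in one cluster and $\sum_k\norm{q_k}^2$ is bounded. The search limits the correlation of each new gradient with the current average. Together these facts force $\norm{G_k}^2$ to decay like $1/k^2$, although $\Phi$ is not convex.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} stops after $\cO(\frac\Delta\epsilon\kappa^{3/4}\log^2\kappa)$ merged queries. Its output is $\epsilon$-critical for every decomposition of $\phi$ into convex $L$-smooth functions.
\end{theorem}

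\begin{remark}[Comparison with \citealp{cutkosky2023}]
In terms of the radius $\rho$ and the tolerance $\delta$, the bound is $\cO(\Delta L^{1/2}\rho^{-1/2}\delta^{-3/2})$ up to logarithms. Cutkosky et al.\ obtain the same exponents of $\rho$ and $\delta$ for unconstrained Goldstein stationarity under second-order smoothness. Our analysis uses function values, and needs only a Lipschitz gradient.
\end{remark}

\section{Lower Bounds}

In this section and its proofs, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

\subsection{Masked Chains}

\begin{definition}
Partition the coordinates of $\R^p$ into ordered groups $1,\dots,n$, and let $x_{\le i}$ and $x_{\ge i}$ denote the corresponding subvectors. A differentiable function $F$ is an \emph{$n$-chain} if there is $\eta\in(0,1]$ such that, for every $i$, $F(x)=F(x_{\le i},0)$ whenever $\norm{x_{\ge i}}<\eta$.
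\end{definition}

After a random rotation, a chain reveals at most one group per query. This is standard, and we include a short proof.

\begin{lemma}\label{lem:rotation}
Let $F$ be an $n$-chain on $\R^{p_1}\times\R^{p_2}$ and let $R>0$. Let $U=\mathrm{diag}(U_1,U_2)$, where $U_i\in\R^{d\times p_i}$ are independent and uniformly distributed matrices with orthonormal columns. The following holds for all large $d$. If a method makes fewer than $n$ first-order queries to $F(U^\top\cdot)$ on $B_R\times B_R\subset\R^{2d}$, then its output $x\in B_R\times B_R$ satisfies $\norm{(U^\top x)_{\ge n}}<\eta$ with probability at least $9/10$. The same is true with the second factor omitted.
\end{lemma}

\begin{definition}\label{def:block}
An $m$-chain $H$ is a \emph{block} with parameter $A\ge1$ if
\[
H(z)\ge1\ \text{ whenever }\norm{z_{\ge m}}<\eta,\qquad\text{and}\qquad H(z)-\ip{\nabla H(z)}{z}\le A-1\ \text{ for all }z .
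\]
It is \emph{$\delta$-steep} with constant $K$ if for every $z$ there is $v$ with $\norm v\le K$ such that
\[
\ip{\nabla H(y)}{v}\le K\delta\ \text{ for all }y,\qquad
\ip{\nabla H(y)}{v}\le-\delta\ \text{ if }\norm{y-z}\le1\text{ and }H(y)>-10 .
\]
\end{definition}

A block has $H(0)\le A-1$. We always decrease $\eta$ so that $H\le A$ on $B_\eta$.

Fix a nondecreasing $C^\infty$ function $\chi$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$. Let
\[
P(s)=\int_{-\infty}^s\chi(r)\,dr,\qquad b(s)=\int_{-\infty}^s\chi(r+3)\chi(7-r)\,dr .
\]
For $t\in\R^N$, with the convention $t_0=5$, define links, gates and a base chain by
\begin{gather*}
\ell_j(t)=\chi(t_{j-1}-3)\,b(t_j),\qquad
\gamma_j(t)=\chi(t_{j-1}-2)\,\chi\Big(1-\sum_{i\ge j}\chi(t_i-1)\Big),\\
\Psi(t)=\sum_{j=1}^N\big[P(-t_j-1)-\ell_j(t)\big].
\end{gather*}
Given a block $H$, the \emph{masked chain} $F=\mathcal M_N(H)$ is the function of $t$ and $z=(z_1,\dots,z_N)$ given by
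\begin{equation}\label{eq:mask}
F(t,z)=\Psi(t)+\sum_{j=1}^NP\big(H(z_j)+\sigma_j(t)\big),\qquad \sigma_j=\gamma_j\cdot(\ell_j+A)-A .
\end{equation}
When the chain has advanced to $t_{j-1}$, the $j$th term of the sum cancels the link $\ell_j$ exactly, until $H(z_j)$ has been pushed below one. Once $t_j$ is large the gate closes, and $z_j$ can return to zero at no cost.

\begin{lemma}\label{lem:mask}
Let $H$ be an $L_H$-smooth block with $m$ groups and $\norm{\nabla H}\le\Lambda$, and let $F=\mathcal M_N(H)$. The following hold with $C$ depending only on $A$ and, in (v), on $K$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $F$ is an $N(m+1)$-chain in the order $z_1,t_1,\dots,z_N,t_N$.
\item $|\partial_{t_i}F|\le C$, $\norm{\nabla F}\le C(1+\Lambda)\sqrt N$, and $F$ is $C(1+L_H+\Lambda^2)$-smooth.
\item If $H$ is convex, then $F(t,z)+\frac C2\norm t^2$ is convex.
\item $\ip{\nabla_zF(x)}{z}\ge-C$ and $F(x)-\ip{\nabla F(x)}{x}\le CN$ for all $x=(t,z)$.
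\item Let $H$ be $\delta$-steep with $\delta\le1$. Suppose $x=(t,z)$ has a coordinate $t_l<5$, and let $l$ be the first such index. Then there is $v=(\delta e_l,v_z)$ with $\norm v\le C$ such that $\ip{\nabla F(y)}{v}\le C\delta$ for all $y$, and $\ip{\nabla F(y)}{v}\le-\delta$ whenever $\norm{y-x}\le1$.
\end{enumerate}
\end{lemma}

Our basic block is a smoothed maximum. For an integer $m\ge1$ and $r>0$, let $\beta=m^{3/2}/r$ and
\[
H_{m,r}(z)=\frac1m\max\Big\{\sum_{i=1}^m\pi_i(4m-2i-\beta z_i)-\frac12\norm\pi^2\ :\ \pi\ge0,\ \sum_{i=1}^m\pi_i=1\Big\}.
\]

\begin{lemma}\label{lem:convexblock}
$H_{m,r}$ is a convex block with $m$ groups, $A=5$, $\Lambda=\sqrt m/r$ and $L_H=m^2/r^2$. Its derivative along the unit vector $\bar e=m^{-1/2}(1,\dots,1)$ equals $-1/r$ everywhere.
\end{lemma}

\subsection{Split Oracle}

Masking a chain of about $\Delta/\epsilon$ links by convex blocks of length about $\sqrt\kappa$ shows that the outer and inner costs in Proposition~\ref{prop:base}(i) must multiply.

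\begin{theorem}\label{thm:split}
Let $C\epsilon\le\Delta\le LD^2$. There are a domain $\cD$, a point $x_0$ and a convex quadratic $g$ with the following property. For every method making at most $c\frac\Delta\epsilon\kappa^{1/2}$ split queries, there is $f$ such that $(f,g,\cD,x_0)$ is an instance with parameters $L,D,\Delta$ on which the output has $\crit>\epsilon$ with probability at least $4/5$.
\end{theorem}

\subsection{Merged Oracle}\label{sec:merged}

For a smooth function $h$ on a compact convex set $\cX$, let $\gfw^h$ be its FW gap, and define
\[
W^h(x)=\inf_Y\Big\{\max_{x'\in\cX}\ip{\E\nabla h(Y)}{x-x'}+\frac18\E\norm{Y-x}^2\Big\},
\]
where $Y$ ranges over random points of $\cX$. Lemmas~\ref{lem:basic} and~\ref{lem:certificate} bound $\gdc$ and $\crit$ from above by quantities of these two kinds. The next lemma shows that a merged method cannot avoid making such quantities small.

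\begin{lemma}\label{lem:lift}
Let $\cX\subset\R^p$ be convex and compact with diameter at most $D_0$, where $D_0\ge1$, and let $\xi\in(0,1)$. For large $d'$, the domain $\cD=\cX\times B_{2D_0}\subset\R^p\times\R^{d'}$ has a random subset $\mathcal S$ that contains each fixed point of $\cD$ with probability at least $1-\xi$ and has the following property. For every $1$-smooth $h:\R^p\to\R$ and every realization of $\mathcal S$, there are convex $C$-smooth functions $f,g$ such that, at all $(x,w)\in\mathcal S$,
\begin{gather*}
\phi(x,w)=h(x),\qquad\nabla\phi(x,w)=(\nabla h(x),0),\\
\gdc(x,w)\ge\gfw^h(x)-\xi,\qquad\crit(x,w)\ge W^h(x)-\xi .
\end{gather*}
\end{lemma}

For the DC gap it suffices to lift the base chain $\Psi$. For criticality we need a chain whose gradients do not cancel under local averaging. Convexity of the blocks is no longer required, so a masked chain can itself serve as a block.

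\begin{lemma}\label{lem:steepblock}
For every integer $k\ge1$ there is a $k^{-2}$-steep block with at least $k^3$ groups whose constants $A$, $K$, $\Lambda$ and $L_H$ do not depend on $k$.
\end{lemma}

For comparison, the convex block $H_{k^2,k^2}$ has the same steepness and bounded smoothness, but only $k^2$ groups. The extra factor $k$ accounts for the difference between the exponents $3/2$ and $7/4$.

\begin{theorem}\label{thm:merged}
Let $\kappa\ge C$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every method making at most $c\kappa^2$ merged queries has an instance with parameters $L,D$ on which its output has $\gdc>\epsilon$ with probability at least $4/5$.
\item The same holds with $c\kappa^{7/4}$ queries and $\crit>\epsilon$.
\end{enumerate}
\end{theorem}

Taking $\Delta=LD^2$, as Lemma~\ref{lem:basic} permits, and using $\crit\le\gdc$, we obtain the full picture.

\begin{corollary}
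For $\kappa\ge C$, the number of queries needed to succeed with probability $1/2$ on all instances with parameters $L,D$, in all dimensions, is as in Table~\ref{tab:main}. The upper bounds are attained by deterministic methods.
\end{corollary}

\section{Conclusions}

We showed that separate access to the components of a DC objective saves a polynomial factor in queries, and we identified the factor for two stationarity criteria. With the decomposition, DCA with conditional gradient sliding is optimal. Without it, FW is optimal for the DC gap, and partial acceleration remains possible for criticality.

Some questions remain open. The merged lower bounds match the upper bounds in the worst case $\Delta\asymp LD^2$; we have not determined their dependence on smaller $\Delta$, nor whether the factor $\log^2\kappa$ is needed. Theorem~\ref{thm:upper} uses the smoothness of $g$, whereas the setting of \citet{maskan2025} allows nonsmooth $g$. Finally, Algorithm~\ref{alg:main} uses projections, and we have not studied how few linear minimizations could replace them.

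\appendix

\section{Proofs and Technical Details}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
Both errors are nonnegative and $\err_g(x,\nabla g(x))=0$, so $0\le\crit\le\gdc$. Convexity of $f$ gives $\gdc\le\gfw$.

Smoothness of $g$ gives $\err_g(x,u)\ge\norm{u-\nabla g(x)}^2/(2L)$, and $\err_f(x,\cdot)$ is continuous. Hence $\crit(x)=0$ implies $\gdc(x)=0$. In that case $x$ minimizes $f-\ip{\nabla g(x)}{\cdot}$ over $\cD$, so $\gfw(x)=0$.

Finally, $\phi$ differs from its linearization at $x_0$ by at most $LD^2/2$ on $\cD$. A minimizer of this linearization over $\cD$ is therefore within $LD^2$ of the optimal value.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:base}}

\begin{proof}
(i) Conditional gradient sliding minimizes a convex $L$-smooth function over $\cD$ to accuracy $\epsilon/2$ with $\cO(\sqrt\kappa)$ gradient queries in $\cD$ and $\cO(\kappa)$ linear minimizations \citep{lan2016}. Apply it to $\hat\phi_t(x)=f(x)-g(x_t)-\ip{\nabla g(x_t)}{x-x_t}$ to obtain $x_{t+1}$. If $\hat\phi_t(x_t)-\hat\phi_t(x_{t+1})\le\epsilon/2$, then $\gdc(x_t)\le\epsilon$ and we stop. Otherwise $\phi(x_{t+1})\le\hat\phi_t(x_{t+1})<\phi(x_t)-\epsilon/2$, which happens at most $2\Delta/\epsilon$ times.

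(ii) If $\gfw(x)>\epsilon$, a FW step with step-size $1/\kappa$ decreases $\phi$ by at least $\epsilon/\kappa-LD^2/(2\kappa^2)=\epsilon/(2\kappa)$. Thus $\gdc\le\gfw\le\epsilon$ is reached within $2\kappa\Delta/\epsilon$ steps.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:certificate}}

\begin{proof}
Let $u=\E\nabla g(X)$ and $V=\E\norm{X-\bar x}^2$. Since $g(y)\ge\E[g(X)+\ip{\nabla g(X)}{y-X}]$ for all $y$,
\[
\err_g(\bar x,u)\le\E\big[g(\bar x)-g(X)-\ip{\nabla g(X)}{\bar x-X}\big]\le\tfrac L2V .
\]
Convexity of $f$ gives $f(\bar x)-f(y)\le\E f(X)-f(y)\le\E\ip{\nabla f(X)}{X-y}$. Therefore
\[
f(\bar x)-f(y)-\ip{u}{\bar x-y}\le\E\ip{\nabla\phi(X)}{X-y}+\E\ip{\nabla g(X)-\nabla g(\bar x)}{X-\bar x},
\]
and the last term is at most $LV$. Maximize over $y\in\cD$ and add the two bounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:routines}}

\begin{proof}
The function $h=\phi+L\norm{\cdot-v}^2$ is $L$-strongly convex and $3L$-smooth. Hence the map $x\mapsto x^+=\mathrm{proj}_\cD(x-\nabla h(x)/(3L))$ contracts distances by the factor $2/3$. The optimality condition for the projection gives, for $y\in\cD$,
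\[
\ip{\nabla h(x^+)}{x^+-y}\le\ip{\nabla h(x^+)-\nabla h(x)-3L(x^+-x)}{x^+-y}\le6LD\norm{x^+-x}.
\]
Starting from $x_0$, the right side is at most $\tau$ after $\cO(\log(LD^2/\tau))=\cO(\log\kappa)$ steps. Let $x(v)$ be the resulting point. This proves \eqref{eq:vi}.

By \eqref{eq:vi} at $v'$ and convexity, $\Phi(v')\le\phi(y)+L\norm{y-v'}^2+\tau$ for all $y\in\cD$. The choice $y=x(v)$ gives \eqref{eq:upper}, and $y=v'=x_0$ gives $\Phi(x_0)\le\phi(x_0)+\tau$.

For the search, let $\psi(s)=\Phi(v-se)+\delta s/4$. If $\psi(\rho)\le\psi(0)$, return $\rho$. Otherwise, starting from $[s,s']=[0,\rho]$, replace $s$ by the midpoint if its $\psi$-value is at most $\psi(s)$, and replace $s'$ by the midpoint if not. This preserves $\psi(s)\le\psi(0)$ and $\psi(s)<\psi(s')$. Return $s$ as soon as $\zeta:=s'-s\le\delta/(8L)$. Since $L\rho/\delta=\sqrt{10\kappa}$, this takes $\cO(\log\kappa)$ halvings, and at the end $\zeta>\delta/(16L)$. By \eqref{eq:upper},
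\[
0<\psi(s')-\psi(s)\le-\zeta\ip{q(v-se)}{e}+L\zeta^2+\tau+\delta\zeta/4 .
\]
Dividing by $\zeta$ gives $\ip{q(v-se)}{e}\le\delta/8+\delta/8+\delta/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\nu=\sqrt{L\rho/\delta}=(10\kappa)^{1/4}$, so that $\rho\delta=\epsilon'/\nu^2$ and $\tau=\rho\delta/(128\nu^2)$.

\emph{Length of an epoch.} If a search returns $\rho$, the epoch ends before the next average is formed. So whenever $G_{k+1}$ is formed with $k\ge1$, \eqref{eq:search} gives $\ip{q_{k+1}}{G_k}\le\frac\delta2\norm{G_k}\le\frac12\norm{G_k}^2$. Write $a=\norm{G_k}^2$ and $a'=\norm{q_{k+1}}^2$. Then $\norm{G_{k+1}}^2\le(1-\theta)a+\theta^2a'$ for all $\theta\in[0,1]$. The choice $\theta=a/(a+2a')$ yields
\[
\norm{G_{k+1}}^2\le\frac{aa'(3a+4a')}{(a+2a')^2}\le\frac{4aa'}{a+4a'}.
\]
Thus $\norm{G_{k+1}}^{-2}\ge\norm{G_k}^{-2}+\frac14\norm{q_{k+1}}^{-2}$ unless $G_{k+1}=0$.

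Suppose iteration $k$ reaches the search. Then $\norm{G_k}>\delta$, and $S<\rho\delta/4$ gives $\sum_{i\le k}\norm{q_i}^2<L\rho\delta$. By the Cauchy--Schwarz inequality,
\[
\frac1{\delta^2}>\sum_{i\le k}\frac1{4\norm{q_i}^2}\ge\frac{k^2}{4L\rho\delta},
\]
so $k<2\nu$. Every epoch therefore has at most $3\nu$ iterations.

\emph{Number of epochs.} Since $x(w)=w-q(w)/(2L)$, inequality \eqref{eq:upper} gives $\Phi(x(w))\le\Phi(w)-\norm{q(w)}^2/(4L)+\tau$. Together with \eqref{eq:search}, this shows that an epoch that does not return decreases $\Phi(v)$ by at least $\rho\delta/4-3\nu\tau\ge\rho\delta/8$. As $\Phi\ge\min_\cD\phi$, there are at most $2+8\Delta/(\rho\delta)$ epochs. The total number of iterations is $\cO(\nu^3\Delta/\epsilon)$, and each costs $\cO(\log^2\kappa)$ queries.

\emph{The output.} Suppose the method returns in iteration $k$ of some epoch. There is a random index $I\le k$ such that $X=x(w_I)$ has mean $\bar x_k$ and $\E q_I=G_k$. Since $S<\rho\delta/4$,
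\[
\sum_{i<k}s_i<\rho,\qquad\max_{i\le k}\norm{q_i}\le L\rho,\qquad\sum_{i\le k}\norm{q_i}\le\sqrt{3\nu L\rho\delta}\le2L\rho .
\]
Also $\norm{x(w_{i+1})-x(w_i)}\le s_i+\norm{q_{i+1}}/(2L)$, so $\norm{X-\bar x_k}\le2\rho$. By \eqref{eq:vi}, for all $y\in\cD$,
\[
\E\ip{\nabla\phi(X)}{X-y}\le\tau+\ip{G_k}{\bar x_k-y}+\E\ip{q_I}{X-\bar x_k}\le\tau+\delta D+2L\rho^2\le4\epsilon'.
\]
Lemma~\ref{lem:certificate} now gives $\crit(\bar x_k)\le4\epsilon'+6L\rho^2=\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rotation}}

\begin{proof}
We may assume that there are exactly $n-1$ queries. Consider a simulated run in which query $i$ is answered with the value and gradient of $x\mapsto F((U^\top x)_{\le i},0)$. Let $x^1,\dots,x^{n-1}$ be its queries and $x^n$ its output.

The point $x^i$ depends only on the method's randomness and on the columns of $U$ in groups before $i$. Given these, each remaining column is uniform on the unit sphere of a subspace of its factor, of dimension at least $d-p$, where $p=p_1+p_2$. Hence $\E\norm{(U^\top x^i)_{\ge i}}^2\le pR^2/(d-p)$.

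By Markov's inequality and a union bound, for large $d$ we have $\norm{(U^\top x^i)_{\ge i}}<\eta$ for all $i\le n$ with probability at least $9/10$. On this event the function used to answer query $i$ agrees with $F(U^\top\cdot)$ in a neighborhood of $x^i$. The simulated run is then the true run.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mask}}

We first record properties of the ingredients, which are also used in later proofs. The function $P$ is convex and nonnegative, vanishes on $(-\infty,0]$, and has slope one on $[1,\infty)$. In particular $P(s)\le sP'(s)$. We have $0\le b\le10$, $b'=1$ on $[-2,6]$, $b(4)\ge6$, and $-A\le\sigma_j\le10$.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{At each $t$, at most one gate is positive. For every other $j$, $\sigma_j(t)=-A$ and all derivatives of $\sigma_j$ vanish at $t$.} Indeed, $\gamma_j(t)>0$ forces $t_{j-1}>2$ and $t_i<2$ for all $i\ge j$. All derivatives of $\chi$ vanish on its zero set.

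\item \emph{$|\partial_i\Psi|$, $\norm{\nabla^2\Psi}$, $\norm{\nabla\sigma_j}$ and $\norm{\nabla^2\sigma_j}$ are at most $C$.} The Hessian of $\Psi$ is tridiagonal with bounded entries. For the gates, let $T(t)=\sum_{i\ge j}\chi(t_i-1)$. Its Hessian is diagonal and bounded. Since $\chi\ge0$, we have $\chi'^2\le2\norm{\chi''}_\infty\chi$. Thus $\norm{\nabla T}^2\le CT\le C$ wherever $\gamma_j>0$, and the product and chain rules give the claim.

\item \emph{$\Psi$ is an $N$-chain with $\eta=1$, and $\partial_i\Psi\le0$. Moreover, $\partial_i\Psi=0$ if $t_i\ge7$, and $\partial_i\Psi\le-1$ if $t_{i-1}\ge4$ and $t_i\le6$.} These follow from
\[
\partial_i\Psi=-\chi(-t_i-1)-\chi(t_{i-1}-3)\,b'(t_i)-\chi'(t_i-3)\,b(t_{i+1}),
\]
where the last term is absent for $i=N$.
\end{enumerate}

\begin{proof}
Write $p_j=P'(H(z_j)+\sigma_j(t))\in[0,1]$. Note that $p_j>0$ implies $H(z_j)>-\sigma_j(t)\ge-10$.

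(i) Consider the set $\norm{x_{\ge i}}<\eta$, where group $i$ is $t_j$ or belongs to $z_j$. On this set $|t_l|<1$ for $l\ge j$ and $\norm{z_l}<\eta$ for $l>j$. So for $l>j$ we have $\ell_l=\gamma_l=0$ and $P(H(z_l)-A)=0$. The terms $P(-t_l-1)$ and $\chi(t_l-1)$ vanish for $l\ge j$. Hence $F$ depends only on $z_1,t_1,\dots,z_j,t_j$, which settles the case where group $i$ is $t_j$.

If group $i$ belongs to $z_j$, then $H(z_j)\ge1$. The variable $t_j$ enters only through $\ell_j$ in the expression $-\ell_j+P(H(z_j)+\sigma_j)$. If $t_{j-1}\le3$, then $\ell_j=0$. If $t_{j-1}>3$, then $\gamma_j=1$ and $\sigma_j=\ell_j\ge0$, so the expression equals $P(H(z_j))$. In both cases $F$ does not depend on $t_j$. Since $H$ is a chain, $F$ does not depend on the later groups of $z_j$ either.

(ii) We have $\nabla_tF=\nabla\Psi+\sum_jp_j\nabla\sigma_j$ and $\nabla_{z_j}F=p_j\nabla H(z_j)$. The first two bounds follow from (a) and (b). Along any line with unit direction $(\dot t,\dot z)$, the derivative of $F$ is locally Lipschitz, and almost everywhere the second derivative equals
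\[
\ddot\Psi+\sum_jp_j(\ddot H_j+\ddot\sigma_j)+\sum_jP''(H_j+\sigma_j)(\dot H_j+\dot\sigma_j)^2,\qquad H_j=H(z_j).
\]
Here $|\dot H_j|\le\Lambda\norm{\dot z_j}$ and $|\ddot H_j|\le L_H\norm{\dot z_j}^2$. By (a) and (b), the whole expression is at most $C(1+L_H+\Lambda^2)$ in absolute value.

(iii) Since $P(s)=\max_{\pi\in[0,1]}\{\pi s-P^*(\pi)\}$, the function $F$ is the maximum over $\pi\in[0,1]^N$ of
\[
\sum_j\big[\pi_jH(z_j)-P^*(\pi_j)\big]+\Big[\Psi(t)+\sum_j\pi_j\sigma_j(t)\Big].
\]
The first part is convex. The second has Hessian norm at most $C$, uniformly in $\pi$.

(iv) If $\gamma_j=0$ and $p_j>0$, then $H(z_j)>A$, so $\ip{\nabla H(z_j)}{z_j}\ge H(z_j)-A+1>0$. For the at most one index with $\gamma_j>0$, we have $p_j\ip{\nabla H(z_j)}{z_j}\ge-A-10$. This proves the first bound. For the second, $P(s)\le sP'(s)$ gives
\[
P(H(z_j)+\sigma_j)-p_j\ip{\nabla H(z_j)}{z_j}\le p_j\big(H(z_j)-\ip{\nabla H(z_j)}{z_j}+\sigma_j\big)\le A+10 .
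\]
The convex function $\omega(s)=P(-s-1)$ satisfies $\omega(s)-s\omega'(s)\le\omega(0)=0$, and $-\ell_j\le0$. What remains of $F(x)-\ip{\nabla F(x)}{x}$ is $\sum_it_i\sum_j(\partial_i\ell_j-p_j\partial_i\sigma_j)$. Each inner sum is bounded by $C$ and vanishes unless $t_i\in[-3,7]$.

(v) Let $J=\{l,l+1\}\cap\{1,\dots,N\}$, and let $C_1$ bound all $\norm{\nabla\sigma_j}$. For $j\in J$, let $v_j$ be the direction that Definition~\ref{def:block} assigns to $z_j$. Let $v_z$ have the components $C_1v_j$ for $j\in J$ and zero elsewhere. The bound $C\delta$ follows from (ii) and steepness.

Now let $y=(t',z')$ be within distance one of $x$, so that $t'_{l-1}\ge4$ and $t'_l\le6$. The gates with $j<l$ vanish at $t'$, and $\sigma_j$ does not involve $t_l$ for $j>l+1$. With $p_j$ evaluated at $y$, we obtain
\[
\ip{\nabla F(y)}{v}=\delta\,\partial_l\Psi(t')+\sum_{j\in J}p_j\big(\delta\,\partial_l\sigma_j(t')+C_1\ip{\nabla H(z'_j)}{v_j}\big).
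\]
The first term is at most $-\delta$ by (c). Each term of the sum is nonpositive, because $p_j>0$ implies $H(z'_j)>-10$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convexblock}}

\begin{proof}
Write $H=H_{m,r}$ and $a_i=4m-2i-\beta z_i$. As a maximum of affine functions, $H$ is convex. The maximizer $\pi$ is the projection of $a$ onto the simplex, and $\nabla H=-\beta\pi/m$. This gives $\Lambda=\beta/m$, $L_H=\beta^2/m$ and $\ip{\nabla H}{\bar e}=-1/r$.

The projection has the form $\pi_i=(a_i-\vartheta)_+$ with $\vartheta\ge\max_ia_i-1$. Let $\eta=\min\{1,1/(2\beta)\}$. If $\norm{z_{\ge i}}<\eta$, then $a_l<a_i-1$ and so $\pi_l=0$ for all $l>i$. Hence $H$ is an $m$-chain.

Finally, $\max_ia_i-\frac12\le mH\le\max_ia_i$. If $|z_m|<\eta$, this gives $H\ge2-1/m\ge1$. By convexity, $H(z)-\ip{\nabla H(z)}{z}\le H(0)\le4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}

Two observations are used here and in the proof of Theorem~\ref{thm:merged}.

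\emph{Scaling.} Replace $(f,g,\cD)$ by $(\alpha f(\cdot/\alpha'),\alpha g(\cdot/\alpha'),\alpha'\cD)$. This multiplies $\gdc$, $\crit$ and $\Delta$ by $\alpha$, the smoothness constant by $\alpha/\alpha'^2$, and the diameter by $\alpha'$. A lower bound for parameters $(\tilde L,\tilde D,\tilde\Delta,\tilde\epsilon)$ therefore transfers to $(L,D,\Delta,\epsilon)$ whenever $\tilde L\tilde D^2/\tilde\epsilon\le\kappa$ and $\tilde\Delta/\tilde\epsilon\le\Delta/\epsilon$.

\emph{A feasible move.} Let $R\ge11$, let $y\in B_R$, and let $e$ be a unit vector with $\ip ye\le5$. The point $y'=(1-11/R^2)y+e$ has $\norm{y'}^2\le(1-11/R^2)R^2+11=R^2$. Thus, for every vector $G$,
\begin{equation}\label{eq:move}
y'\in B_R,\qquad\norm{y'-y}\le2,\qquad\ip{G}{y-y'}\ge-\ip Ge-11\norm G/R .
\end{equation}

\begin{proof}
Take integers $n\ge1$ and $1\le N\le n^2$, and let $F=\mathcal M_N(H_{n,n})$. By Lemmas~\ref{lem:mask} and~\ref{lem:convexblock}, there is an absolute constant $\lambda\ge1$ such that $F$ and $\Psi$ are $\lambda$-smooth and $F+\frac\lambda2\norm t^2$ is convex. Let $R=C_0n$, where the absolute constant $C_0\ge14$ is large enough that $11\norm{\nabla\Psi}/R\le1/2$ everywhere. With $U$ as in Lemma~\ref{lem:rotation} and $x=(y,w)$, set
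\[
\cD=B_R\times B_R,\qquad x_0=0,\qquad\phi(x)=F(U^\top x),\qquad g(x)=\tfrac\lambda2\norm y^2,\qquad f=\phi+g .
\]
Both $f$ and $g$ are convex and $2\lambda$-smooth. Since $F(0)\le14$ and $F\ge-10N$, the initial gap is at most $24N$. As $g$ does not depend on $U$, a split query can be simulated by a query to $\phi$. So after fewer than $N(n+1)$ queries, with probability at least $9/10$ the output $x=(y,w)$ has $t_N<1$, where $t=U_1^\top y$. We show that every such point has $\crit(x)\ge1/(96\lambda)$.

The error $\err_g(x,u)$ is finite only if $u=(\lambda\hat y,0)$ for some $\hat y$, and then it equals $\frac\lambda2\norm{y-\hat y}^2$. For such $u$ and any $x''=(y'',w'')\in\cD$,
\[
\err_f(x,u)\ge\phi(x)-\phi(x'')+\tfrac\lambda2\norm{y-\hat y}^2-\tfrac\lambda2\norm{y''-\hat y}^2 .
\]
Adding the errors and using $\norm{y''-\hat y}^2\le2\norm{y''-y}^2+2\norm{y-\hat y}^2$ gives
\begin{equation}\label{eq:critlower}
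\crit(x)\ge\phi(x)-\phi(x'')-\lambda\norm{y''-y}^2 .
\end{equation}

Let $l$ be the first index with $t_l<5$, so that $\partial_l\Psi(t)\le-1$ by (c). Take $y'$ from \eqref{eq:move} with $e=U_1e_l$. Put $y''=y+s(y'-y)$ with $s=1/(24\lambda)$, and $t''=U_1^\top y''$. Applying \eqref{eq:move} with $G=U_1\nabla\Psi(t)$ gives $\Psi(t'')\le\Psi(t)-s/2+2\lambda s^2$.

Define $z''_j=14n\bar e$ for the index with $\gamma_j(t'')>0$, if there is one, and $z''_j=0$ for all other indices. Then $w''=U_2z''$ lies in $B_R$. Since $H_{n,n}(0)\le4$ and $H_{n,n}(14n\bar e)\le-10$, every term of the sum in \eqref{eq:mask} vanishes at $(t'',z'')$. Thus $\phi(x'')=\Psi(t'')$, while $\phi(x)\ge\Psi(t)$. By \eqref{eq:critlower},
\[
\crit(x)\ge s/2-6\lambda s^2=1/(96\lambda).
\]

By averaging, some fixed $U$ makes the method fail with probability at least $9/10$. The scaling conditions hold for some $n\asymp\sqrt\kappa$ and $N\asymp\Delta/\epsilon$ with $N\le n^2$, because $C\epsilon\le\Delta\le LD^2$.
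\end{proof}

\subsection{Proof of Lemma~\ref{lem:lift}}

\begin{proof}
Let $r=\xi/(8D_0)$, let $V\in\R^{d'\times p}$ be uniformly distributed with orthonormal columns, and set
\[
\mathcal S=\{(x,w)\in\cD:\norm{V^\top w}\le r\}.
\]
For a fixed $w\in B_{2D_0}$ we have $\E\norm{V^\top w}^2\le4pD_0^2/d'$. The probability bound follows for large $d'$.

\emph{The first component.} Let $\vartheta(z)=\max_{\norm\pi\le r}\{\ip\pi z-\frac12\norm\pi^2\}$ be the Huber function. It equals $\frac12\norm z^2$ on $B_r$ and satisfies $\norm{\nabla\vartheta}\le r$. On $\R^p\times\R^p$ define
\[
f_0(x,z)=2\norm{x-z}^2+4\vartheta(z),\qquad g_0(x,z)=f_0(x,z)-h(x).
\]
The function $f_0$ is convex and $C$-smooth, and it is almost constant along diagonal directions:
\begin{equation}\label{eq:flat}
|\ip{\nabla f_0(x,z)}{(v,v)}|\le4rD_0=\xi/2\qquad\text{for all }(x,z)\text{ and all }\norm v\le D_0 .
\end{equation}
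On $\mathcal K=\cX\times B_r$, $f_0$ is the quadratic form $2\norm{x-z}^2+2\norm z^2$, whose matrix has eigenvalues $3\pm\sqrt5$. For $a,a'\in\mathcal K$, the divergence $\mathcal B(a,a')=g_0(a)-g_0(a')-\ip{\nabla g_0(a')}{a-a'}$ therefore satisfies
\begin{equation}\label{eq:bregman}
\mathcal B(a,a')\ge\tfrac14\norm{a-a'}^2,\qquad\norm{\nabla g_0(a)-\nabla g_0(a')}^2\le144\norm{a-a'}^2\le M\mathcal B(a,a'),
\end{equation}
where $M=576$.

\emph{The second component.} Outside $\mathcal K$ the function $g_0$ need not be convex, so we replace it by an extension. For a random point $Y$ of $\mathcal K$, define the affine function
\[
J_Y(a)=\E\big[g_0(Y)+\ip{\nabla g_0(Y)}{a-Y}\big]+\frac1{2M}\E\norm{\nabla g_0(Y)-\E\nabla g_0(Y)}^2,
\]
and let $g_1=\sup_YJ_Y$. Grouping these functions by their slope $u=\E\nabla g_0(Y)$ shows that $g_1$ is the conjugate of
\[
\Theta(u)=\frac{\norm u^2}{2M}+\min_{Y:\ \E\nabla g_0(Y)=u}\E\Big[\ip{\nabla g_0(Y)}{Y}-g_0(Y)-\frac{\norm{\nabla g_0(Y)}^2}{2M}\Big].
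\]
The second term is the lower boundary of the convex hull of a compact set. It is therefore closed and convex, and the minimum is attained wherever it is finite. Hence $\Theta=g_1^*$ is $1/M$-strongly convex, and $g_1$ is convex and $M$-smooth.

Let $a\in\mathcal K$. The variance of $\nabla g_0(Y)$ is at most $\E\norm{\nabla g_0(Y)-\nabla g_0(a)}^2$. So \eqref{eq:bregman} gives
\begin{equation}\label{eq:J}
J_Y(a)\le g_0(a)-\tfrac12\E\,\mathcal B(a,Y)\le g_0(a)-\tfrac18\E\norm{Y-a}^2,
\end{equation}
with equality for $Y\equiv a$. Consequently $g_1(a)=g_0(a)$ and $\nabla g_1(a)=\nabla g_0(a)$. Define
\[
f(x,w)=f_0(x,V^\top w),\qquad g(x,w)=g_1(x,V^\top w).
\]
The claims about $\phi$ and $\nabla\phi$ on $\mathcal S$ follow.

\emph{The two measures.} Let $(x,w)\in\mathcal S$, $z=V^\top w$ and $a=(x,z)$. The error $\err_g((x,w),\cdot)$ is finite only at vectors $\tilde u=(u_1,Vu_2)$ for which $u=(u_1,u_2)$ has $\Theta(u)<\infty$. For such $u$, let $Y=(Y_1,Y_2)$ attain the minimum in $\Theta(u)$. By \eqref{eq:J},
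\[
\err_g((x,w),\tilde u)=g_1(a)+\Theta(u)-\ip ua=g_0(a)-J_Y(a)\ge\tfrac18\E\norm{Y_1-x}^2 .
\]
For $x'\in\cX$ and $v=x'-x$, the point $(x',V(z+v))$ belongs to $\cD$. We have $u=\E\nabla f_0(Y)-(\E\nabla h(Y_1),0)$, so two applications of \eqref{eq:flat} give
\[
\err_f((x,w),\tilde u)\ge f_0(a)-f_0(a+(v,v))+\ip u{(v,v)}\ge\ip{\E\nabla h(Y_1)}{x-x'}-\xi .
\]
Maximizing over $x'$ and adding the two errors proves the bound on $\crit$. The last display holds for any $Y$ with $\E\nabla g_0(Y)=u$. Taking $Y\equiv a$ proves the bound on $\gdc$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:steepblock}}

\begin{proof}
Let $H_1=H_{k,1}$, which is $1$-steep with $v=\bar e$. Put $F_1=\mathcal M_{10k^2}(H_1)$ and
\[
H_2=11+F_1/k^2 .
\]
Merge the group $t_{k^2}$ with all later groups. By Lemma~\ref{lem:mask}(i), $H_2$ is a chain with $k^2(k+1)$ groups. If its last group has norm less than one, then $\ell_j=0$ for $j>k^2$, so $F_1\ge-10k^2$ and $H_2\ge1$. Parts (ii) and (iv) of that lemma show that $H_2$ is a block whose constants $A$, $\Lambda$ and $L_H$ are absolute.

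It remains to verify steepness at a point $x=(t,z)$. If some $t_l<5$, Lemma~\ref{lem:mask}(v) with $\delta=1$ provides the direction.

Suppose instead that $t_j\ge5$ for all $j$. Let $j^*$ maximize $H_1(z_j)$. Let $v$ have zero $t$-component and the component $\bar e/k$ in every block, with $\bar e$ added in block $j^*$. Then $\norm v\le1+\sqrt{10}$. At every $y=(t',z')$, with $p_j=P'(H_1(z'_j)+\sigma_j(t'))$,
\[
\ip{\nabla H_2(y)}{v}=-k^{-2}\Big(p_{j^*}+\frac1k\sum_jp_j\Big)\le0 .
\]
We must show that the term in parentheses is at least one when $\norm{y-x}\le1$ and $H_2(y)>-10$. For such $y$ all $t'_j\ge4$, so all gates vanish and $\Psi(t')\le-60k^2$. Therefore
\[
\sum_jP\big(H_1(z'_j)-5\big)>39k^2 .
\]
Recall that $H_1$ is $\sqrt k$-Lipschitz. If $H_1(z_{j^*})\ge6+\sqrt k$, then $p_{j^*}=1$. Otherwise $H_1(z'_j)-5\le1+2\sqrt k\le3k$ for every $j$, and $P(s)\le sP'(s)$ gives $\sum_jp_j>13k$.
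\end{proof}

\subsection{Proof of Theorem~\ref{thm:merged}}

\begin{proof}
Both parts use the same reduction. Let $F$ be a $\lambda$-smooth $n$-chain, where $\lambda$ is an absolute constant. Let $h=F(U^\top\cdot)/\lambda$ on the domain $\cX$ of Lemma~\ref{lem:rotation}. Lift $h$ by Lemma~\ref{lem:lift}, with $\mathcal S$ independent of $U$ and with $\xi\le1/(10n)$ as small as needed below. The starting point is the origin.

Take a merged method with fewer than $n$ queries, and answer each query $(x,w)$ by $h(x)$ and $(\nabla h(x),0)$. This run is independent of $\mathcal S$. With probability at least $9/10$, its queries and output all lie in $\mathcal S$, and then it coincides with the true run on the lifted instance. It is also a run of a first-order method for $h$, so Lemma~\ref{lem:rotation} applies. Altogether, with probability at least $4/5$, the true output $(x,w)$ lies in $\mathcal S$ and the last group of $U^\top x$ has norm less than one. By averaging, the same holds for some fixed instance. It remains to bound $\gfw^h(x)$ or $W^h(x)$ at such a point.

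(i) Let $F=\Psi$ with $N$ links, and let $\cX=B_R$ with $R=8\sqrt N$. Put $t=U^\top x$ and $G=\nabla\Psi(t)$. Since $t_N<1$, property (c) gives $\norm G\ge1$ and $\ip Gt\ge-7\norm G_1\ge-7\sqrt N\norm G$. Thus
\[
\lambda\,\gfw^h(x)=\ip Gt+R\norm G\ge\sqrt N .
\]
For small $\xi$, the lifted instance has smoothness $C$ and diameter at most $C\sqrt N$, and the output has $\gdc>c\sqrt N$. Scaling allows $\sqrt N\asymp\kappa$, which gives $N\asymp\kappa^2$.

(ii) Let $H_2$ be the block of Lemma~\ref{lem:steepblock}, and set
\[
\delta=k^{-2},\qquad N=k^4,\qquad F=\mathcal M_N(H_2),\qquad R=C_0k^2,\qquad\cX=B_R\times B_R,
\]
where the absolute constant $C_0\ge11$ is chosen last. By Lemma~\ref{lem:mask}, $F$ is $C$-smooth and has more than $k^7$ groups. Let $(t,z)=U^\top x$ with $t_N<1$, and take $l$ and $v=(\delta e_l,v_z)$ from Lemma~\ref{lem:mask}(v).

Consider a random point $Y$ of $\cX$ with $\E\norm{Y-x}^2\le c_0$, where $c_0\le1$ is a small absolute constant. Write $Y'=U^\top Y$ and $G=(G_t,G_z)=\E\nabla F(Y')$. By Markov's inequality, $Y'$ is farther than one from $(t,z)$ with probability at most $c_0$. For small enough $c_0$,
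\[
\delta\,(G_t)_l+\ip{G_z}{v_z}=\ip Gv\le-(1-c_0)\delta+Cc_0\delta\le-\tfrac34\delta .
\]
We claim that $\Gamma:=\max_{x'\in\cX}\ip{UG}{x-x'}\ge1/4$.

Suppose first that $(G_t)_l\le-1/2$. Move the first component of $x$ as in \eqref{eq:move}, with $e=U_1e_l$. Since $\norm{G_t}\le C\sqrt N$, we get $\Gamma\ge1/2-11C/C_0\ge1/4$ for large $C_0$.

Otherwise $\ip{G_z}{v_z}\le-\delta/4$, so $\norm{G_z}\ge c\delta$. Let $Z$ be the $z$-component of $Y'$. By Lemma~\ref{lem:mask}(iv) and smoothness,
\begin{align*}
\ip{G_z}{z}&=\E\ip{\nabla_zF(Y')}{Z}-\E\ip{\nabla_zF(Y')-\nabla_zF(\E Y')}{Z-\E Z}+\ip{G_z}{z-\E Z}\\
&\ge-C-\norm{G_z}.
\end{align*}
Optimizing over the second component of $x'$ gives
\[
\Gamma\ge\ip{G_z}{z}+R\norm{G_z}\ge(R-1)c\delta-C\ge(C_0-1)c-C,
\]
which is at least $1/4$ for large $C_0$. This proves the claim.

For every other $Y$, the first term in the definition of $W^h$ is nonnegative and the second exceeds $c_0/8$. Hence $W^h(x)\ge\min\{c_0/8,\,1/(4\lambda)\}$. For small $\xi$, the lifted instance has smoothness $C$ and diameter at most $Ck^2$, and the output has $\crit>c$. Scaling allows $k^4\asymp\kappa$, and the lower bound is $k^7\asymp\kappa^{7/4}$.
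\end{proof}

\end{document}
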